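# Sequential Prediction of Unbounded Time Series with Unit Roots and Trends

Claude

*Autonomous unpublished manuscript*

## Abstract

An on-line strategy is given for predicting a real valued, possibly nonstationary sequence with side information. The data are the sum of an unknown nonrandom trend and an unknown linear filter of a stationary ergodic noise with finite second moment. We assume that a polynomial in the backshift, with no zeros in the open unit disc, makes the filter and its inverse absolutely summable and turns the trend into a sequence of zero entropy. Then the average squared error converges almost surely to that of the Bayes predictor. Two converses are proved. For autoregressions with side information, noise of second moment at most one and Mahler measure at most $M_0$, the minimax excess error is $0$ if $M_0=1$ and $M_0^2$ if $M_0>1$. A closed shift invariant class of uniformly bounded signals in Gaussian white noise can be predicted consistently if and only if its topological entropy is zero.

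## I. Introduction

At time $t=1,2,\dots$ a predictor has seen real outcomes $Y_1^{t-1}$ and side information vectors $X_1^t$ in $\mathbb R^d$, $d\ge1$, and has to estimate $Y_t$. A strategy $g$ is a sequence of measurable functions giving the estimates $g_t=g_t(X_1^t,Y_1^{t-1})$. Its average error is
$$L_n(g)=\frac1n\sum_{t=1}^n(g_t-Y_t)^2 .$$

Write vectors in $\mathbb R^{d+1}$ as $v=(v^X,v^Y)$, and put $V_t=(X_t,Y_t)$. In this paper $V$ need not be stationary, but it is driven by a stationary ergodic process $\{Z_t\}_{-\infty}^\infty$ in $\mathbb R^{d+1}$. For some set $I$ of coordinates containing the last one,
$$V_t^I=a_t+\sum_{i=0}^{t-1}C_iZ^I_{t-i},\qquad V_t^{I^c}=Z_t^{I^c},\qquad \mathbb E|Z_0^I|^2<\infty. \tag{1}$$
Here $a$ is a nonrandom sequence and $C(z)=\sum_iC_iz^i$ is a real matrix power series with $C_0=\mathrm{Id}$. The predictor knows none of $I$, $a$, $C$ and the law of $Z$. The coordinates outside $I$ need no moments.

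Every strategy satisfies
$$\liminf_{n\to\infty}L_n(g)\ge L^*(Z):=\mathbb E\big(Z_0^Y-\mathbb E\{Z_0^Y\mid Z_{-\infty}^{-1},Z_0^X\}\big)^2\quad\text{a.s.} \tag{2}$$
This is the bound of Algoet [1] applied to the noise; a proof is included in Lemma 5. The Bayes predictor, which knows the model, attains it.

**Definition 1.** A strategy is *universally consistent* for a class of processes of the form (1) if $L_n(g)\to L^*(Z)$ a.s. for each of them.

The stationary case is $I=\{d+1\}$, $a=0$, $C=1$. For this case Györfi and Lugosi [10] gave simple universally consistent mixtures of experts for bounded outcomes. Györfi and Ottucsák [11] replaced boundedness by $\mathbb EY_1^4<\infty$; see also Nobel [16] and Biau et al. [2]. Morvai and Weiss [15], without side information, needed only a second moment. Blanchard and Jaillet [3] allow nonstationary responses under an empirical integrability condition, which excludes a random walk or a linear trend. For systems with unit roots, Lai and Wei [13], Wei [19], Ghai et al. [7] and Marsden and Hazan [14] analyze least squares and related methods. Their benchmarks are linear predictors, whose error is in general larger than $L^*(Z)$.

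We extend the consistency theorem of [11], under a second moment, to processes with unit roots, fractional integration, cointegration and nonparametric trends. The criterion and the nonlinear Bayes benchmark are unchanged, and no mixing is assumed.

Section II gives the strategy and proves its consistency. Section III finds the exact cost of explosive roots. Section IV shows that the entropy condition on the trend is necessary for closed shift invariant classes.

## II. Universal Prediction by Recentered Experts

Let $B$ be the backshift, $(Bu)_t=u_{t-1}$. Sequences indexed by $t\ge1$ are extended by zero. Put
$$\|u\|=\limsup_{n\to\infty}\Big(\frac1n\sum_{t=1}^n|u_t|^2\Big)^{1/2},$$
and let $[u]_R$ be the coordinatewise truncation of $u$ to $[-R,R]$. Polynomials used as filters are real and have constant term $1$. The *Mahler measure* of $r(z)=\prod_j(1-\alpha_jz)$ is
$$M(r)=\prod_j\max(1,|\alpha_j|).$$
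Thus $M(r)=1$ means that $r$ has no zeros in the open unit disc.

**Definition 2.** A sequence $s$ has *zero entropy* if for every $\varepsilon>0$ there is a finite valued sequence $\hat s$ such that $\|s-\hat s\|\le\varepsilon$ and, for all large $N$, at most $e^{\varepsilon N}$ different words of length $N$ occur in $\hat s$.

This is a mean square version of Weiss's completely deterministic sequences [20]. The class is closed under sums, shifts, multiplication by matrices and $\|\cdot\|$-limits, hence also under absolutely summable filters. It contains all finite sums of sinusoids and all $s$ with $\|s\|=0$. Each member is a limit of bounded sequences, so $\|s-[s]_R\|\to0$ as $R\to\infty$.

The strategy has two stages. As in [11], it mixes truncated experts. The center of the truncation interval, however, is learned in a first stage.

*The center.* Let $\varphi_t=(2^{-i}Y_{t-i})_{i\ge1}\in\ell^2$. For $\lambda>0$ define the leverage
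$$\ell_t(\lambda)=\sup_{\theta\ne0}\frac{\langle\theta,\varphi_t\rangle^2}{\lambda|\theta|^2+\sum_{s<t}\langle\theta,\varphi_s\rangle^2},\qquad \ell_t=\ell_t(t).$$
It is known before $Y_t$ is revealed. Recursively, let $\theta_t$ minimize
$$J_t(\theta)=\Big(1+\max_{j\le t}j\ell_j\Big)|\theta|^2+\sum_{s<t}\Big(\chi_s+\max_{s<j\le t}\ell_j\Big)\big(Y_s-\langle\theta,\varphi_s\rangle\big)^2,$$
and put
$$b_t=\langle\theta_t,\varphi_t\rangle,\qquad \chi_t=\mathbf 1\{|Y_t-b_t|>t^{1/8}\}.$$
Let $T_t$ be the projection of $\mathbb R$ onto $[b_t-t^{1/8},\,b_t+t^{1/8}]$.

*The experts.* The context of length $k$ of a sequence $U$ at time $t$ is $(U_{t-k},\dots,U_{t-1},U_t^X)$. For a function $f$ of such a context, write $f(U)_t$ for its value. Fix a list $f_1,f_2,\dots$ of compactly supported Lipschitz functions of contexts which, for each length, is uniformly dense among the compactly supported continuous functions.

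Let $\mathcal R_{k,m}$ be the finite set of $(d+1)$-tuples of polynomials of degree at most $k$ with coefficients in $2^{-m}\mathbb Z\cap[-k,k]$. For $\mathbf r\in\mathcal R_{k,m}$, let $U^{\mathbf r}=\mathbf r(B)V$, the filters acting coordinatewise. For $k,m,j\ge1$, the expert $(k,m,\mathbf r,j)$ has prior weight $2^{-k-m-j}/|\mathcal R_{k,m}|$ and predicts
$$h_t=\big(Y_t-(U^{\mathbf r}_t)^Y\big)+f_j(U^{\mathbf r})_t .$$
The term in parentheses depends only on $Y_1^{t-1}$.

*The mixture.* During the epoch $2^{e-1}\le t<2^e$, $e=1,2,\dots$, the prediction $g_t$ is the weighted average of the values $T_t(h_t)$. The weight of an expert is proportional to its prior weight times
$$\exp\Big(-\frac1{8\cdot2^{e/4}}\sum_{s=2^{e-1}}^{t-1}\big(T_s(h_s)-T_s(Y_s)\big)^2\Big).$$

**Theorem 1.** *The strategy $g$ is universally consistent for the class of all processes (1) such that*

*(a) for some polynomial $p$ with $M(p)=1$, both $pC$ and $pC^{-1}$ have absolutely summable coefficients;*

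*(b) for some polynomial $q$ with $M(q)=1$, the sequence $q(B)a$ has zero entropy.*

Condition (a) holds for $C=A^{-1}\Theta$ when $A$ and $\Theta$ are matrix polynomials, equal to $\mathrm{Id}$ at $0$, whose determinants have no zeros in the open disc: take $p=\det A\det\Theta$. This covers vector ARIMA, seasonal and cointegrated models of any order, with unit roots at unknown frequencies. It also holds for $C=(1-z)^{-\alpha}$ with any real $\alpha$, and it is preserved under products.

Condition (b) holds for almost periodic sequences and for polynomials times sinusoids. It holds whenever some iterated difference of $a$ tends to zero, as for $t^\beta$ or $t\ln t$. It is preserved under sums.

The proof uses five lemmas. Vanishing leverage for nonexplosive autoregressions with martingale difference noise goes back to Lai and Wei [13], and a related structural estimate is used in [7]. The first lemma is a bound of this kind for individual sequences.

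**Lemma 1.** *If $u=r(B)Y$ satisfies $u_t^2=o(t)$, then for every $\kappa>0$,*
$$\limsup_{t\to\infty}\ell_t(\kappa t)\le M(r)^2-1 .$$

*Proof.* Szegő's theorem [9] and Jensen's formula give
$$\inf_{w(0)=1}\frac1{2\pi}\int_0^{2\pi}|w(e^{ix})r(e^{ix})|^2dx=M(r)^2,$$
the infimum being over polynomials $w$, which may be taken real by symmetry. Given $\delta>0$, choose $w$ so that $wr=1+\sum_{i\ge1}c_iz^i$ has $\sum c_i^2\le M(r)^2-1+\delta$. Then
$$\varphi_t=-\sum_{i\ge1}c_i\varphi_{t-i}+\psi_t,\qquad \psi_t=\big(2^{-i}(w(B)u)_{t-i}\big)_{i\ge1},$$
and $|\psi_t|^2=o(t)$. By the Cauchy–Schwarz inequality, $\ell_t(\lambda)\le\sum c_i^2+|\psi_t|^2/\lambda$. ∎

The indicators $\chi_t$ resemble the dead zones of adaptive control [8]. They yield the following estimate, which allows us to work with a second moment only.

**Lemma 2.** *Suppose that $M(r)=1$ and that $u=r(B)Y$ satisfies $\|u-[u]_R\|\to0$ as $R\to\infty$. Then*
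$$\sum_{t\le n}\big(Y_t-T_t(Y_t)\big)^2=o(n).$$

*Proof.* Since $|u_t|\mathbf 1\{|u_t|>2R\}\le2|u_t-[u_t]_R|$, the assumption gives
$$\|u\|<\infty,\qquad u_t^2=o(t),\qquad \sum_{t\le n}u_t^2\mathbf 1\{|u_t|>t^{1/8}/2\}=o(n). \tag{3}$$
By Lemma 1, $\ell_t\to0$.

Put $\Delta=\theta-\theta_t$. As $J_t$ is quadratic with minimizer $\theta_t$,
$$J_t(\theta)-J_t(\theta_t)\ge\ell_t\Big(t|\Delta|^2+\sum_{s<t}\langle\Delta,\varphi_s\rangle^2\Big)\ge\langle\Delta,\varphi_t\rangle^2 .$$
Also $J_{t+1}(\theta)\ge J_t(\theta)+\chi_t(Y_t-b_t-\langle\Delta,\varphi_t\rangle)^2$. Using $x^2+(y-x)^2\ge y^2/2$, we get
$$\min J_{t+1}\ge\min J_t+\tfrac12\chi_t(Y_t-b_t)^2 .$$

There is $\theta^*\in\ell^2$ with $Y_t-\langle\theta^*,\varphi_t\rangle=u_t$ for all $t$. Summing, and using $\ell_t\to0$ and $\|u\|<\infty$, gives
$$\frac12\sum_{t\le n}\chi_t(Y_t-b_t)^2\le J_{n+1}(\theta^*)=\sum_{t\le n}\chi_tu_t^2+o(n).$$
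Finally,
$$\chi_tu_t^2\le\tfrac14\chi_t(Y_t-b_t)^2+u_t^2\mathbf 1\{|u_t|>t^{1/8}/2\}.$$
By (3), $\sum_{t\le n}\chi_t(Y_t-b_t)^2=o(n)$, which implies the claim. ∎

The next lemma is the standard bound for exponential weights; see [4, Section 3.3].

**Lemma 3.** *Consider countably many experts with prior probabilities $\pi_i$. Suppose that in each round the outcome and all their predictions lie in an interval of length $2R$. Average the predictions with weights proportional to $\pi_i\exp(-S_i/(8R^2))$, where $S_i$ is the past cumulative squared error of expert $i$. Then at every time the cumulative squared error of the average exceeds that of expert $i$ by at most $8R^2\ln(1/\pi_i)$.*

The interval may change between rounds, because the proof uses only the concavity of $\exp(-x^2/(8R^2))$ on $|x|\le2R$.

The fourth lemma says that a zero entropy signal costs a finite memory predictor nothing, even if it depends on the noise. It is an analogue of Rauzy's theorem on additions that preserve normality [17]. The passage from blocks to a sliding window is in the spirit of Feder, Merhav and Gutman [5].

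**Lemma 4.** *Let $Z$ be stationary and ergodic with $\mathbb E(Z_0^Y)^2<\infty$. Almost surely, for every zero entropy sequence $s$, the sequence $U=s+Z$ satisfies*
$$\inf_j\|U^Y-f_j(U)\|\le\sqrt{L^*(Z)} .$$

*Proof.* Fix a path on which the ergodic theorem holds for $(Z^Y-f_j(Z))^2$, $(Z^Y-[Z^Y]_R)^2$ and $\mathbf 1\{|Z|>R\}$, for all positive integers $j,R$. Put $\sigma=\sqrt{L^*(Z)}$ and fix $\delta>0$. By martingale convergence and density in $L^2$, some $h$ in the list $(f_j)$ has $\|Z^Y-h(Z)\|\le\sigma+\delta$. Let $k$ be its context length. Since $h$ is Lipschitz, there is $\delta'>0$ such that $\|s-\hat s\|\le2\delta'$ implies
$$\|U^Y-c\|\le\sigma+2\delta,\qquad\text{where } c_t=\hat s_t^Y+h(U-\hat s)_t . \tag{4}$$

Choose $R_0$ with $\|s-[s]_{R_0}\|\le\delta'$. Then choose $R\ge R_0+\sup|h|$ with $\|U^Y-[U^Y]_R\|\le\delta$. Apply Definition 2 with $\varepsilon=\min(\delta',\delta^2/(16R^2))$, and truncate the resulting sequence at $R_0$. We obtain $\hat s$, with coordinates bounded by $R_0$, for which (4) holds. For some $N>2k$, its set $\mathcal D$ of words of length $N$ has at most $e^{\varepsilon N}$ elements.

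On an arbitrary block $u_1,\dots,u_N$, regard each $w\in\mathcal D$ as an expert which predicts $[u_i^Y]_R$ by $w_i^Y+h(u-w)_i$, for $k<i\le N$. Let $F_i(u_1,\dots,u_{i-1},u_i^X)$ be the mixture of Lemma 3 with the uniform prior. It is continuous and bounded by $R$. On each block of $N$ consecutive terms of $U$, one of these experts makes the predictions $c_t$. So the mixture's error on the block exceeds that of $c$ by at most $8R^2\varepsilon N$.

Define
$$f(U)_t=\frac1{N-k}\sum_{i=k+1}^NF_i(U_{t-i+1},\dots,U_{t-1},U_t^X).$$
Sum the block inequalities over all starting positions and use convexity. This gives
$$\|[U^Y]_R-f(U)\|^2\le\|[U^Y]_R-c\|^2+\frac{8R^2\varepsilon N}{N-k}\le(\sigma+2\delta)^2+\delta^2,$$
where we used $|c_t|\le R$ and (4). Hence $\|U^Y-f(U)\|\le\sigma+4\delta$.

The function $f$ is bounded and continuous, and the upper density of $\{t:|U_t|>K\}$ tends to $0$ as $K\to\infty$. Multiplying $f$ by a cutoff and approximating uniformly, we find $j$ with $\|f(U)-f_j(U)\|\le\delta$. ∎

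For the last lemma put $\mathcal F_t=\sigma(Z_{-\infty}^{t-1},Z_t^X)$ and $m_t=\mathbb E\{Y_t\mid\mathcal F_t\}$.

**Lemma 5.** *For every process (1) and every strategy $g$,*
$$\liminf_{n\to\infty}\Big(L_n(g)-\frac1{2n}\sum_{t\le n}(g_t-m_t)^2\Big)\ge L^*(Z)\quad\text{a.s.}$$

*Proof.* Since $C_0=\mathrm{Id}$, the variable $D_t=g_t-m_t$ is $\mathcal F_t$-measurable. Moreover, $\eta_t=Y_t-m_t$ equals $Z_t^Y-\mathbb E\{Z_t^Y\mid\mathcal F_t\}$, so it is stationary and ergodic. Let $\eta_t'=[\eta_t]_R-\mathbb E\{[\eta_t]_R\mid\mathcal F_t\}$ and $\eta''_t=\eta_t-\eta_t'$. Then
$$(g_t-Y_t)^2\ge\eta_t^2+\tfrac34D_t^2-2D_t\eta_t'-4(\eta_t'')^2 .$$
The strong law for transforms of bounded martingale differences [12, Lemma 2] states that
$$\sum_{t\le n}D_t\eta_t'=o\Big(\sum_{t\le n}D_t^2\Big)+O(1)\quad\text{a.s.}$$
By the ergodic theorem, the lower limit in the lemma is therefore at least $L^*(Z)-4\mathbb E(\eta_0'')^2$. Let $R\to\infty$. ∎

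*Proof of Theorem 1.* By Lemma 5 only the upper bound is needed. Put $r=pq$ and
$$U^I=r(B)V^I,\qquad U^{I^c}=V^{I^c}.$$
We first show that
$$U=s+Z', \tag{5}$$
where $s$ has zero entropy a.s., and $Z'$ is stationary and ergodic with $\mathbb E|Z_0'^I|^2<\infty$ and $L^*(Z')\le L^*(Z)$.

The shift is a unitary operator on the $L^2$ space of $Z$. Project each coordinate of $Z_t^I$ onto the sum of the eigenspaces whose eigenvalues are zeros of $r$. Call the result $H_t^I$, and put $H_t^{I^c}=0$. The zeros of $r$ are symmetric under conjugation, so $H$ is real. Almost every path of $H$ is a finite sum of sinusoids.

The process $W=Z-H$ is stationary and ergodic, and the spectral measures of its coordinates in $I$ give no mass to the zeros of $r$. By the ergodic theorem, $\|W^Y-f_j(W)\|^2\ge L^*(W)$ a.s. for every $j$. Lemma 4, applied with the signal $-H$, now gives
$$L^*(W)\le L^*(Z).$$

The series $\Gamma=rC$ is absolutely summable and $\Gamma_0=\mathrm{Id}$. Put $Z'^I=\Gamma(B)W^I$ and $Z'^{I^c}=W^{I^c}$. With $\bar r=pr$, condition (a) gives
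$$(pC^{-1})(B)Z'^I=\bar r(B)W^I .$$
On the unit circle, $\bar r(z)/\bar r(xz)\to1$ as $x\uparrow1$, except at the zeros of $r$. The convergence is bounded, since $|1-y|\le2|1-xy|$ for $|y|\le1$ and $0\le x<1$. By the spectral theorem,
$$\bar r(xB)^{-1}\bar r(B)W_t^I\to W_t^I\quad\text{in }L^2 .$$
Thus $W_{-\infty}^t$ and $Z'^{\,t}_{-\infty}$ generate the same $\sigma$-field, up to null sets. Since $Z_0'-W_0$ is a function of $W_{-\infty}^{-1}$, it follows that $L^*(Z')=L^*(W)\le L^*(Z)$.

By (1), equation (5) holds with $s^{I^c}=0$ and
$$s_t^I=\big(p(B)q(B)a\big)_t+\big(\Gamma(B)H^I\big)_t-\sum_{i\ge t}\Gamma_iZ^I_{t-i}.$$
The first term has zero entropy by (b), and the second is a finite sum of sinusoids. For $t\ge K$ the third is bounded in norm by the stationary process $\sum_{i\ge K}|\Gamma_i||Z^I_{t-i}|$, whose $L^2$ norm tends to $0$ as $K\to\infty$. So the third term has seminorm zero a.s. This proves (5).

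By (5) and the ergodic theorem, $\|U^Y-[U^Y]_R\|\to0$ a.s. Writing $\tilde Y_t=T_t(Y_t)$, Lemma 2 gives
$$\|Y-\tilde Y\|=0\quad\text{a.s.} \tag{6}$$

Fix a typical path and $\delta>0$. By Lemma 4 applied to $Z'$, some $j$ satisfies
$$\|U^Y-f_j(U)\|\le\sqrt{L^*(Z)}+\delta .$$
We have $|U_t^I|=O(\sqrt t)$, and the coefficients of $1/r$ grow at most polynomially. Hence $|V_t^I|=O(t^b)$ for some positive integer $b$.

Fix $k$ larger than the degree of $r$ and the absolute values of its coefficients. In epoch $e$, consider the expert $(k,m,\mathbf r,j)$ with $m=(b+1)e$, where $\mathbf r$ equals $r$ rounded to the grid on $I$, and equals $1$ outside $I$. Then $U_t^{\mathbf r}-U_t=O(2^{-e})$ uniformly in $t<2^e$. Let $h$ denote the predictions of these experts in their respective epochs. As $f_j$ is Lipschitz,
$$\|Y-h\|=\|U^Y-f_j(U)\| .$$

The negative logarithm of the prior weight of this expert is $O(e)$. By Lemma 3, the regret against it on any initial part of epoch $e$ is $O(e2^{e/4})$. Since $T_t$ is a contraction,
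$$\sum_{t\le n}(g_t-\tilde Y_t)^2\le\sum_{t\le n}(h_t-Y_t)^2+O(n^{1/4}\ln n).$$
Together with (6), this gives $\|g-Y\|\le\sqrt{L^*(Z)}+\delta$. Let $\delta\to0$. ∎

**Corollary 1.** *Under (1), (a) and (b),*
$$\lim_{n\to\infty}\frac1n\sum_{t=1}^n(g_t-m_t)^2=0\quad\text{a.s.}$$

*Proof.* Combine Theorem 1 and Lemma 5. ∎

**Remark (the inverse filter).** The condition on $C^{-1}$ cannot be dropped. Take $X_t=0$, $C=1-2z$, independent standard normal $Z_t^Y$, and $a_t=0$ for $t\ge2$. If $a_1$ is drawn independently from $N(0,4)$, then $Y$ is a stationary Gaussian moving average with prediction error $4$. By (2), every strategy has $\liminf L_n\ge4$ a.s. for almost every $a_1$, although $L^*(Z)=1$.

## III. Prediction for Explosive Processes

For $M_0\ge1$, let $\mathcal C(M_0)$ be the class of processes
$$r(B)Y_t=Z_t^Y,\qquad X_t=Z_t^X\qquad(t\ge1),$$
where $Z$ is stationary and ergodic, $\mathbb E(Z_0^Y)^2\le1$, and $r$ is a polynomial of any degree with $M(r)\le M_0$. Define the minimax excess error
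$$\mathcal E(M_0)=\inf_g\ \sup_{\mathcal C(M_0)}\Big(\operatorname*{ess\,sup}\limsup_{n\to\infty}L_n(g)-L^*(Z)\Big).$$

The estimation error of least squares is known to persist in explosive autoregressions [6]. The next theorem concerns all strategies. It shows that arbitrarily mild explosiveness can destroy all the predictability of the noise.

**Theorem 2.** *We have $\mathcal E(1)=0$, and $\mathcal E(M_0)=M_0^2$ for every $M_0>1$.*

*Proof.* The first statement follows from Theorem 1 and (2). Let $M_0>1$.

*Upper bound.* Put $\lambda_0=1$, and let $\lambda_t$ be the least integer $\lambda\ge\lambda_{t-1}$ with
$$\ell_t(\lambda)\le M_0^2-1+\lambda/t .$$
Since $(Z_t^Y)^2=o(t)$ a.s., Lemma 1 shows that for each $\kappa>0$ we eventually have $\lambda_t\le\max(\lambda_{t-1},\lceil\kappa t\rceil)$. Hence $\lambda_t=o(t)$ and $\limsup\ell_t(\lambda_t)\le M_0^2-1$.

Predict $g_t=\langle\theta_t,\varphi_t\rangle$, where now $\theta_t$ minimizes
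$$\lambda_t|\theta|^2+\sum_{s<t}(Y_s-\langle\theta,\varphi_s\rangle)^2.$$
As in Lemma 2, but using $x^2/\ell+(y-x)^2\ge y^2/(1+\ell)$, the minimum increases at step $t$ by at least $(Y_t-g_t)^2/(1+\ell_t(\lambda_t))$. This is the usual least squares recursion, and it also holds when the leverage is zero. Therefore
$$\sum_{t\le n}\frac{(Y_t-g_t)^2}{1+\ell_t(\lambda_t)}\le\lambda_{n+1}|\theta^*|^2+\sum_{t\le n}(Z_t^Y)^2,$$
and $\limsup L_n(g)\le M_0^2$ a.s.

*Lower bound: the noise.* The energy of the noise will be concentrated in bursts. The side information announces each burst in encrypted form, and the key lies in the fine digits of the preceding noise value. A predictor that does not know the autoregressive coefficient cannot read the key in time.

Fix $1<\gamma<\rho_1<M_0$ and $0<\delta<1/2$, and let $G$ be standard normal. Choose $\Lambda$ so large that
$$\Psi(v)=\mathbb E\min\{(1+v)G^2,\Lambda\}$$
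satisfies $\Psi(\rho_1^2-1)>\rho_1^2-\delta$. Choose a step function $Q$, with a finite number $\nu$ of jumps, such that $\mathbb E(G-Q(G))^2\le\delta$. Put
$$c=\sum_{i\ge0}\gamma^{-2i},\qquad v^{(k)}=\Big(\sum_{i\ge0}\rho_1^{-2i-2}\gamma^{2(i-k)_+}\Big)^{-1}.$$
Then $0<v^{(k)}\uparrow\rho_1^2-1$. Choose $N$ with
$$c\le\delta N,\qquad \frac1N\sum_{k=0}^{N-1}\Psi(v^{(k)})\ge\rho_1^2-\delta. \tag{7}$$
A number $R\ge1$, and then an integer $\tau>N+1$, will be chosen below.

Let $t_j=t_0+j\tau$ for $j\in\mathbb Z$, with $t_0$ uniform on $\{1,\dots,\tau\}$. Set
$$\sigma_t=1\quad(t_j\le t\le t_j+N),\qquad \sigma_{t_j-i}=\gamma^{-i}\quad(1\le i<\tau-N).$$
Let $Z_t^Y=\zeta_t=\sigma_tG_t$, where the $G_t$ are independent standard normal variables, independent of $t_0$. Number the possible values of $(Q(\zeta_{t_j+1}),\dots,Q(\zeta_{t_j+N}))$ by $1,\dots,m$, and let $c_j$ be the number of the actual value. The $j$th message is
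$$\mu_j=c_j+\lfloor R\zeta_{t_j}\rfloor\pmod m,\qquad\mu_j\in\{1,\dots,m\}.$$
The first coordinate of $Z^X_{t_j+1}$ is $\mu_j$, and all other side information is zero.

The process $Z$ consists of independent identically distributed blocks with a uniform phase, so it is stationary and ergodic. The past of $Z$ reveals the phase and the key, so the message determines the quantized burst. Hence
$$\mathbb E\zeta_0^2\le\frac{N+c}\tau,\qquad L^*(Z)\le\frac{\delta N+c}\tau. \tag{8}$$

*Lower bound: the posterior without messages.* Let $\rho$ be standard normal and independent of $Z$. Put $Y_0=0$ and $Y_t=\rho Y_{t-1}+\zeta_t$, and let $A=\{\rho_1\le\rho\le M_0\}$. Every conditioning below includes $t_0$ and $\zeta_0$.

Given $Y_1^t$, the coefficient $\rho$ is normal with some mean $\hat\rho_t$ and variance $1/P_t$, where
$$P_t=1+\sum_{s\le t}Y_{s-1}^2/\sigma_s^2 .$$
So $Y_{t+1}$ is conditionally normal with variance $\sigma_{t+1}^2+v_t$, where $v_t=Y_t^2/P_t$. Since $Y_t$ does not tend to zero, $P_t\to\infty$ a.s., and $\hat\rho_t\to\rho$ in $L^2$.

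On $A$, the sequence $\rho^{-t}Y_t$ converges a.s. to a nonzero limit. Consequently
$$\frac1{v_t}-\sum_{i\ge0}\rho^{-2i-2}\sigma_{t-i}^{-2}\to0 .$$
For $0\le k\le N$ we have $1\le\sigma_{t_j+k-i}^{-2}\le\gamma^{2(i-k)_+}$. Thus, a.s. on $A$,
$$v^{(k)}\le\liminf_jv_{t_j+k}\le\limsup_jv_{t_j+k}\le M_0^2-1. \tag{9}$$

*Lower bound: the current message.* Given $Y_1^{t_j+N}$, the values $\zeta_{t_j},\dots,\zeta_{t_j+N}$ are affine functions of one standard normal variable, the standardized $\rho$. The slope of $\zeta_{t_j}$ has absolute value
$$\beta_j=\sqrt{v_{t_j+N}}\;|Y_{t_j-1}/Y_{t_j+N}| .$$
By (9), $\liminf_j\beta_j\ge\sqrt{v^{(N)}}M_0^{-N-1}$ on $A$. This bound depends on neither $R$ nor $\tau$.

Translate the normal variable by $1/(R\beta_j)$. This changes $\lfloor R\zeta_{t_j}\rfloor$ by exactly one, in a fixed direction. It changes $c_j$ with probability at most $N\nu/(R\beta_j)$, and it moves the normal law by at most $1/(R\beta_j)$ in total variation. So the conditional probabilities of adjacent values of $\mu_j$ differ by at most $(N\nu+1)/(R\beta_j)$. The conditional law of $\mu_j$ is therefore within $m^2(N\nu+1)/(R\beta_j)$ of the uniform law.

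By maximal coupling, for $R$ large enough there are uniform variables $\tilde\mu_j$, with $\tilde\mu_j$ independent of $Y_1^{t_j+N}$, such that
$$\limsup_j\mathbb P(A,\ \tilde\mu_j\ne\mu_j)\le\frac{\delta\,\mathbb P(A)}{2\Lambda}. \tag{10}$$
Fix such an $R$. It works for every $\tau$.

*Lower bound: the earlier messages.* Recompute the observed messages $\mu_i$, $i<j$, with $\hat\zeta_s=Y_s-\hat\rho_{t_j}Y_{s-1}$ in place of $\zeta_s$ for $s\ge1$. The results are functions of $Y_1^{t_j}$. The indices involved satisfy $\sigma_s=1$ and $t_j-s\ge\tau-N$, and
$$|\hat\zeta_s-\zeta_s|=|G'|\sqrt{v_{t_j}}\;|Y_{s-1}/Y_{t_j}|,$$
where $G'=\sqrt{P_{t_j}}(\rho-\hat\rho_{t_j})$ is standard normal.

On $A$ there is a.s. a finite $s_0$ such that $|Y_{s-1}/Y_t|\le\rho_1^{s-t}$ for $t\ge s\ge s_0$. The finitely many errors with $s<s_0$ tend to zero in probability, and $\zeta_s$ is a.s. outside the set $S$ of jump points of $Q$ and $\lfloor R\,\cdot\rfloor$. By (9), the upper limit, as $j\to\infty$, of the probability that $A$ occurs and some recomputed message is wrong is therefore at most
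$$\mathbb P(|G|>\tau)+\sum_{i\ge\tau-N}\mathbb P\big(\operatorname{dist}(G,S)\le\tau M_0\rho_1^{-i}\big). \tag{11}$$
For fixed $Q$ and $R$, we have $\mathbb P(\operatorname{dist}(G,S)\le x)=O(x)$. So we can fix $\tau$ for which (11) is at most $\delta\,\mathbb P(A)/(2\Lambda)$.

*Lower bound: conclusion.* Let $g$ be any strategy, and let $t=t_j+k+1$ with $0\le k<N$. Let $\tilde g_t$ be its prediction when it is given $\tilde\mu_j$ and the recomputed earlier messages. This is a function of $Y_1^{t-1}$ and of a variable independent of $Y_1^t$. For a normal outcome, the truncated squared error is minimized by predicting the mean. With $A_j=\{\rho_1\le\hat\rho_{t_j}\le M_0\}$, it follows that
$$\mathbb E\big[\mathbf 1_{A_j}\min\{(Y_t-\tilde g_t)^2,\Lambda\}\big]\ge\mathbb E\big[\mathbf 1_{A_j}\Psi(v_{t-1})\big].$$
Now $\mathbb P(A_j\triangle A)\to0$. By (9), (10), (11) and Fatou's lemma,
$$\liminf_j\mathbb E\big[\min\{(Y_t-g_t)^2,\Lambda\}\mid A\big]\ge\Psi(v^{(k)})-\delta .$$

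Average over time, use (7), and apply the reverse Fatou lemma to the bounded averages. We find a value $\rho\in[\rho_1,M_0]$ for which, with positive probability,
$$\limsup_nL_n(g)\ge\frac N\tau(\rho_1^2-2\delta).$$
Finally multiply $\zeta$ and $Y$ by $\sqrt{\tau/(N+c)}$, which induces a bijection of strategies. By (7) and (8), the rescaled processes with $\rho\in[\rho_1,M_0]$ belong to $\mathcal C(M_0)$ and have $L^*\le2\delta$. Hence
$$\mathcal E(M_0)\ge\frac{\rho_1^2-2\delta}{1+\delta}-2\delta .$$
Let $\delta\to0$ and $\rho_1\to M_0$. ∎

## IV. Prediction for Signals of Positive Entropy

Any single known trend can be subtracted, so the necessity of condition (b) is a question about classes of trends. For closed shift invariant classes it has a complete answer.

**Theorem 3.** *Let $\mathcal A\subset[-1,1]^{\mathbb N}$ be nonempty, closed in the product topology, and mapped into itself by the left shift. Let $X_t=0$ and $Y_t=a_t+G_t$, with independent standard normal $G_t$. A strategy with $L_n\to1$ a.s. for every $a\in\mathcal A$ exists if and only if the shift on $\mathcal A$ has zero topological entropy. In that case the strategy of Theorem 1 has this property.*

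*Proof.* Suppose the topological entropy is zero, and fix $\varepsilon>0$. For some $N$ there are at most $e^{\varepsilon N/2}$ words that approximate, within $\varepsilon$ in each coordinate, all words of length $N$ occurring in $\mathcal A$. Approximate $a\in\mathcal A$ by a concatenation of these words. The concatenation contains at most $Ne^{\varepsilon(n+2N)/2}$ words of length $n$. So $a$ has zero entropy, and Theorem 1 applies.

Conversely, let $g$ have the stated property. Draw $a$, independently of the noise, from a shift invariant probability measure $\mu$ on $\mathcal A$. Put $\bar g_t=[g_t]_1$. By Lemma 5 and bounded convergence,
$$\sum_{t\le n}\mathbb E(\bar g_t-a_t)^2=o(n). \tag{12}$$
The mutual information of $a_1^n$ and $Y_1^n$ is at most the mean divergence of the law of $Y_1^n$ given $a$ from any fixed reference law. Use the law under which $Y_t$, given its past, is $N(\bar g_t,1)$. Then the mutual information is at most
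$$\tfrac12\sum_{t\le n}\mathbb E(\bar g_t-a_t)^2=o(n).$$

Let $\pi$ be a finite partition of $[-1,1]$ into intervals whose interior endpoints are not atoms of $a_1$. By (12), the average of $\mathbb P(\pi(\bar g_t)\ne\pi(a_t))$ over $t\le n$ tends to zero. By Fano's inequality, the conditional entropy of $(\pi(a_1),\dots,\pi(a_n))$ given $Y_1^n$ is $o(n)$. Its unconditional entropy is therefore $o(n)$ as well.

A refining sequence of such partitions, with mesh tending to zero, generates the Borel $\sigma$-field under the shift. So $\mu$ has zero Kolmogorov–Sinai entropy. By the variational principle [18], the topological entropy is the supremum of these entropies over all invariant $\mu$. It is therefore zero. ∎
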